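\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm2e}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Aloc}{\widetilde{A}}
\newcommand{\ind}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\textbf{A Three-Quarters Law for the Optimal Bayesian Regret on Sparse Coordination Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperative agents that interact in small groups can learn far faster than the size of their joint action space suggests. Multi-agent Thompson sampling (MATS) does so by keeping an independent prior for each local arm. With $\rho$ groups of $d$ agents and $k$ actions per agent, its Bayesian regret after $T$ rounds is $\widetilde O(\rho\sqrt{k^dT})$. We determine how far any policy can improve on this guarantee. Assign each group to one of its members, and let $\Psi$ be the least possible sum of the $3/4$ powers of the agents' loads. On every sparse graph with pairwise interactions, we prove that the optimal regret, in the worst case over independent priors, is $\widetilde\Theta((\Psi k+\rho\sqrt k)\sqrt T)$. For larger groups, $\Psi$ is the optimal coefficient of $\sqrt{k^dT}$. The lower bounds are attained by a small change to MATS: an agent with load $w$ stops changing its action after about $T/\sqrt w$ rounds. On a star this gains a factor $\rho^{1/4}$, the most that any sparse graph allows. We show that MATS itself misses this gain, and that under dependent priors no policy gains a polynomial factor. The new rate is therefore polynomially smaller than the frequentist minimax regret.
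\end{abstract}

\section*{Introduction}

In wind farms, traffic networks and other cooperative systems, the team reward is a sum of terms that each involve only a few agents. A coordination graph records these terms \cite{guestrin}. When the terms are unknown and observed with noise, learning the best joint action is a multi-agent multi-armed bandit problem \cite{bargiacchi,stranders}.

Verstraeten et al.\ \cite{mats} proposed multi-agent Thompson sampling (MATS) for this problem. It places a separate prior on each local arm, i.e., on each joint action of each group. For $\rho$ groups of $d$ agents, $k$ actions per agent and noise level $\sigma$, they bound its Bayesian regret by $\widetilde O(\sigma\rho\sqrt{k^dT})$. This is the cost of $\rho$ unrelated bandits with $k^d$ arms each, so it cannot be improved when the groups are disjoint. However, the groups of a coordination graph overlap, and the bound takes no account of how they do.

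In this work, we show that overlap helps through the independence of the priors, and we measure by how much. For example, consider a star, in which one hub forms a pair with each of $\rho$ leaves, and take $\sigma=1$. Exploring all hub actions for $t$ rounds costs about $\rho k\sqrt t$, because every leaf must learn a response to each of them. The value of a hub action is a sum of $\rho$ independent terms, whose errors partly cancel. Fixing the hub at time $t$ should therefore cost only about $k\sqrt{\rho/t}$ per round. The two costs balance at $t=T/\sqrt\rho$, where both equal $\rho^{3/4}k\sqrt T$.

We prove that this exponent governs all sparse graphs, through a graph parameter $\Psi$ that lies between $\rho^{3/4}$ and $\rho$. First, a variant of MATS in which heavily loaded agents commit early has regret
\[
\widetilde O\Big(\sigma\big(\Psi k^{d/2}+\rho k^{(d-1)/2}\big)\sqrt T\Big)
\]
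on every graph and for every independent prior (Theorem~\ref{thm:upper}). Second, on each sparse graph we construct an independent prior that forces the first term on every policy, and for $d=2$ the second term as well (Theorem~\ref{thm:lower}). Finally, we use the star to show that the improvement requires both a change to the algorithm (Theorem~\ref{thm:mats}) and independence of the priors (Theorem~\ref{thm:dependent}).

\section*{Problem statement}

We use the model of \cite{mats}.

\begin{definition}
A multi-agent multi-armed bandit (MAMAB) has a finite set of agents, each with actions $\{0,\dots,k-1\}$, and $\rho$ distinct groups of $d$ agents, where $k,d\ge2$. A joint arm $\va$ specifies an action for every agent. Its restriction $\va^e$ to group $e$ is a local arm, and there are $\Aloc=\rho k^d$ local arms. Each has an unknown reward distribution with mean $\mu^e(\va^e)$. Pulling $\va$ reveals an independent draw from each of its $\rho$ local distributions. The global mean is $\mu(\va)=\sum_e\mu^e(\va^e)$.
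\end{definition}

The reward distributions are drawn from a known prior. The Bayesian regret of a policy $\pi$ that pulls $\va_1,\dots,\va_T$ is
\[
\E[R(T,\pi)]=\E\sum_{t=1}^T\Big(\max_{\va}\mu(\va)-\mu(\va_t)\Big).
\]
We call the prior \emph{independent} if it makes the distributions of the $\Aloc$ local arms independent. By Bayes' rule, the posterior is then a product under any policy, and each factor depends only on the rewards of its own local arm. Priors are independent everywhere except in Theorem~\ref{thm:dependent}.

\begin{definition}
The coordination graph is \emph{$\kappa$-sparse} if the agents can be ordered so that each shares a group with at most $\kappa$ later agents.
\end{definition}

A graph of induced width $\kappa$ is $\kappa$-sparse, so this covers the graphs on which variable elimination is efficient. It also covers graphs of bounded degree and planar graphs. Note that $d\le\kappa+1$, and that an agent may belong to arbitrarily many groups.

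\begin{definition}
An \emph{assignment} gives each group to one of its members. The \emph{load} $w_i$ of agent $i$ is the number of groups that it receives. We define
\[
\Psi\triangleq\min_{\text{assignments}}\ \sum_i w_i^{3/4}.
\]
\end{definition}

We always have $\rho^{3/4}\le\Psi\le\rho$. If each agent belongs to a bounded number of groups, then $\Psi=\Theta(\rho)$. If some $h$ agents meet all the groups, then $\Psi\le\rho^{3/4}h^{1/4}$ by H\"older's inequality.

\section*{Multi-agent Thompson sampling with commitment}

We first compute an assignment greedily: repeatedly take the agent that belongs to the most unassigned groups, and give it all of them. The usual set cover argument \cite{chvatal} shows that
\begin{equation}
\sum_i w_i^{3/4}\le\tfrac43\Psi .
\label{eq:greedy}
\end{equation}
Indeed, charge $w_i^{-1/4}$ to each group given to $i$. Among the $w$ groups that an optimal assignment gives to one agent, the $j$-th last to be assigned greedily pays at most $j^{-1/4}$. These charges sum to at most $\frac43w^{3/4}$.

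The \emph{level} of agent $i$ is $\lfloor\log_4\max(w_i,1)\rfloor$. Let $S_j$ be the set of agents of level $j$, and let $t_j=\lfloor2^{-j}T\rfloor$. Committing MATS (C-MATS, Algorithm~\ref{algo}) runs MATS, except that the agents in $S_j$ repeat their action of round $t_j$ from then on. Ties are broken by a fixed order on the joint arms. Committed agents drop out of the maximization, so a round is no more expensive than a round of MATS.

\begin{algorithm}[ht]
\KwData{A prior for each local arm, the horizon $T$, the sets $S_j$}
$\cB\leftarrow$ all joint arms\\
\For{$t=1,\dots,T$}{
Draw $\mu_t^e(\va^e)$ from its posterior given the history $\cH_{t-1}$, for each local arm\\
Pull $\va_t\leftarrow\argmax_{\va\in\cB}\sum_e\mu^e_t(\va^e)$ and record the local rewards\\
\If{$t=t_j$ for some $j\ge1$}{$\cB\leftarrow\{\va\in\cB:\va\text{ agrees with }\va_t\text{ on }S_j\}$}
}
\caption{C-MATS}
\label{algo}
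\end{algorithm}

\section*{Bayesian regret analysis}

We make the two assumptions of \cite{mats}, almost surely under the prior.

\begin{assumption}\label{as:means}
Every joint arm satisfies $\mu(\va)\in[0,1]$.
\end{assumption}
\begin{assumption}\label{as:noise}
Every centred local reward is $\sigma$-subgaussian.
\end{assumption}

\subsection*{Upper bound}

In this subsection, $\lesssim$ hides absolute constants. Let $n^e_{t-1}(\va^e)$ count the pulls of a local arm before round $t$. Let $r^e(\va^e)$ be the essential supremum minus the essential infimum of its mean under the prior. Define
\[
c^e_t(\va^e)\triangleq\sqrt{\frac{4\sigma^2\log(\Aloc T)}{\max(1,n^e_{t-1}(\va^e))}},
\qquad
z^e_t(\va^e)\triangleq r^e(\va^e)\,\ind\{n^e_{t-1}(\va^e)=0\},
\]
where $\ind$ denotes an indicator. Both quantities are non-increasing in $t$.

\begin{lemma}\label{lem:conc}
\emph{(Posterior widths)} We have $\sum_e\sum_{\va^e}r^e(\va^e)\le k^d$. Moreover, let $\mu'$ and $\mu''$ each have the posterior law given $\cH_{t-1}$, with any coupling. With probability at least $1-4/(\Aloc T)$, they differ by at most $2c^e_t+z^e_t$ on every local arm.
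\end{lemma}
\begin{proof}
Independence and Assumption~\ref{as:means} give $\sum_er^e(\va^e)\le1$ for every $\va$. Averaging over $\va$ proves the first claim. For the second, apply Hoeffding's inequality to each local arm and each sample size up to $T$. With probability at least $1-2/(\Aloc T)$, the true mean of every pulled local arm is within $c^e_t$ of its sample mean. The pairs $(\mu',\cH_{t-1})$ and $(\mu'',\cH_{t-1})$ have the law of $(\mu,\cH_{t-1})$, so the same holds for each of them. On the unpulled arms they differ by at most $r^e$.
\end{proof}

The next lemma is Marton's transportation inequality \cite{marton}. We include its short proof.

\begin{lemma}\label{lem:marton}
\emph{(Coupling)} Let $P=\bigotimes_iP_i$ and $Q\ll P$ be probability measures on $\mathbb R^N$. There is a coupling of $X\sim Q$ and $Y\sim P$ with
$\E\sum_iP(X_i\ne Y_i\mid X)^2\le2\KL(Q\|P)$.
\end{lemma}
\begin{proof}
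Let $f_i$ be the conditional density of $X_i$ given $X_{<i}$, with respect to $P_i$. Given $X$, and independently for each $i$, set $Y_i=X_i$ with probability $\min(1,1/f_i(X_i))$. Otherwise draw $Y_i$ from the density proportional to $(1-f_i)_+$. Given $(X_{<i},Y_{<i})$, the density of $Y_i$ is $\min(f_i,1)+(1-f_i)_+=1$, so $Y\sim P$. Also $P(X_i\ne Y_i\mid X)\le(1-1/f_i(X_i))_+$. Now integrate the inequality $f(1-1/f)_+^2\le2(f\log f-f+1)$ against $P_i$, and apply the chain rule for relative entropy.
\end{proof}

The key step is that the cost of committing a set of agents involves only their number and the Euclidean norm of the widths.

\begin{lemma}\label{lem:commit}
\emph{(Cost of commitment)} Let $\cB$ be a non-empty set of joint arms determined by $\cH_{t-1}$. Let $\va_*$ and $\va_t$ maximize $\mu$ and the posterior sample $\mu_t$ over $\cB$. For a set $S$ of agents, let $\cB'$ consist of the arms in $\cB$ that agree with $\va_t$ on $S$. Then
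\[
\E\Big[\max_{\cB}\mu-\max_{\cB'}\mu\Big]\le
\sqrt{8|S|\log k\cdot\E\sum_ec^e_t(\va^e_*)^2}+\E\sum_ez^e_t(\va^e_*)+\frac4{\Aloc T}.
\]
\end{lemma}
\begin{proof}
Condition on $\cH_{t-1}$, and write $\va^S$ for the restriction of $\va$ to $S$. If $\va_*^S=x$ has probability $p_x>0$, then the law of $\mu$ given this event has relative entropy $\log(1/p_x)$ from the posterior. The posterior is a product, so we can apply Lemma~\ref{lem:marton} for each $x$. We obtain a vector $\mu'$ that has the posterior law whatever the value of $\va_*^S$. Let $q^e$ be the probability, given $\mu$ and $\cH_{t-1}$, that $\mu'$ and $\mu$ differ on $\va^e_*$. Then
\begin{equation}
\E\sum_e(q^e)^2\le2\,\E\sum_xp_x\log(1/p_x)\le2|S|\log k.
\label{eq:entropy}
\end{equation}
Given the history, $(\va_*^S,\mu')$ and $(\va_t^S,\mu)$ are both independent pairs, and they have the same marginals. Hence
\[
\E\max_{\cB'}\mu=\E\max\{\mu'(\va):\va\in\cB,\ \va^S=\va_*^S\}\ge\E\mu'(\va_*).
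\]
By Lemma~\ref{lem:conc} and Assumption~\ref{as:means},
\[
\E[\mu(\va_*)-\mu'(\va_*)]\le\E\sum_e\big(2c^e_t(\va_*^e)\,q^e+z^e_t(\va_*^e)\big)+\frac4{\Aloc T}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:entropy} complete the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
On every coordination graph, and for every independent prior that satisfies Assumptions~\ref{as:means} and~\ref{as:noise}, the C-MATS policy $\pi$ has
\[
\E[R(T,\pi)]\lesssim\sigma\big(\Psi k^{d/2}+\rho k^{(d-1)/2}\big)\sqrt{T\log k}\,\log(\Aloc T)+\sqrt\rho\,k^d .
\]
\end{theorem}
\begin{proof}
We may assume $T\ge4\sqrt\rho$, as the regret is at most $T$. Let $J$ be the highest level, so that $2^J\le\sqrt\rho$. Divide time into phases $I_J=[1,t_J]$ and $I_j=(t_{j+1},t_j]$ for $j<J$. Then $2^{-j-2}T\le|I_j|\le2^{-j}T$. Let $\cB_j$ be the set of arms available during $I_j$, and let $V_j=\max_{\cB_j}\mu$. Since $V_J$ is the optimal value and $V_J\ge\dots\ge V_0$,
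\begin{equation}
\E[R(T,\pi)]\le\sum_{j=0}^J\sum_{t\in I_j}\E[V_j-\mu(\va_t)]+T\sum_{j=1}^J\E[V_j-V_{j-1}].
\label{eq:split}
\end{equation}
Let $N_j$ be the number of groups assigned to agents of level at most $j$. During $I_j$, every other group has a committed member, and hence at most $k^{d-1}$ available local arms. Put $G_j=2^{-j/2}(N_jk^{d/2}+\rho k^{(d-1)/2})$. A group assigned to agent $i$ contributes $O(w_i^{-1/4})$ to $\sum_j2^{-j/2}N_j$. Therefore
\begin{equation}
\sum_jG_j\stackrel{\eqref{eq:greedy}}{\lesssim}\Psi k^{d/2}+\rho k^{(d-1)/2}.
\label{eq:levels}
\end{equation}

\emph{Exploration.} For $t\in I_j$, the set $\cB_j$ is determined by $\cH_{t-1}$, so $\E V_j=\E\mu_t(\va_t)$. Lemma~\ref{lem:conc} gives
\[
\E[V_j-\mu(\va_t)]\le\E\sum_e\big(2c^e_t(\va^e_t)+z^e_t(\va^e_t)\big)+\frac4{\Aloc T}.
\]
Over all rounds, the terms $z^e_t(\va^e_t)$ sum to at most $k^d$. If group $e$ has $M$ available local arms during $I_j$, then summing over the successive pulls of each arm gives
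\begin{equation}
\sum_{t\in I_j}c^e_t(\va^e_t)\lesssim\sigma\sqrt{M|I_j|\log(\Aloc T)},
\qquad
\sum_{t\in I_j}c^e_t(\va^e_t)^2\lesssim\sigma^2M\log^2(\Aloc T).
\label{eq:counts}
\end{equation}
The first sum in \eqref{eq:split} is thus $\lesssim\sigma\sqrt{T\log(\Aloc T)}\sum_jG_j+k^d$.

\emph{Commitment.} Fix $j\ge1$, and let $\va_*$ maximize $\mu$ over $\cB_j$. For $t\in I_j$, the arms $\va_*$ and $\va_t$ have the same law given $\cH_{t-1}$. Using monotonicity (M) and this probability matching property (P),
\begin{align*}
\E\sum_ec^e_{t_j}(\va^e_*)^2
&\stackrel{\text{(M)}}{\le}\frac1{|I_j|}\sum_{t\in I_j}\E\sum_ec^e_t(\va^e_*)^2
\stackrel{\text{(P)}}{=}\frac1{|I_j|}\sum_{t\in I_j}\E\sum_ec^e_t(\va^e_t)^2\\
&\stackrel{\eqref{eq:counts}}{\lesssim}\frac{2^j}T\,\sigma^2\big(N_jk^d+\rho k^{d-1}\big)\log^2(\Aloc T).
\end{align*}
In the same way, $\E\sum_ez^e_{t_j}(\va^e_*)\le k^d/|I_j|$. Each agent in $S_j$ has load at least $4^j$, so $|S_j|\le4^{-j}N_j$. As $N_j\le\rho$, Lemma~\ref{lem:commit} yields
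\[
T\,\E[V_j-V_{j-1}]\lesssim\sigma G_j\sqrt{T\log k}\,\log(\Aloc T)+2^jk^d .
\]
Summing over $j$ and using \eqref{eq:levels} proves the theorem.
\end{proof}

\subsection*{Lower bound}

From here on, rewards are Gaussian with variance $\sigma^2$. We allow arbitrary means during the constructions and restore Assumption~\ref{as:means} at the end. In this subsection, $\lesssim$ and $\gtrsim$ hide constants that depend only on $\kappa$, and $\ell=\log k$.

The usual method of planting one good joint arm makes the local means dependent, so it is not available. Instead, we build priors under which learning the optimal value costs regret, and we show that this property survives sums and maxima.

An \emph{experiment} makes a bounded number of pulls, choosing them and its stopping time from past rewards and independent randomness. We write $\cH$ for its final history and $R$ for the expected total regret of its pulls. If a problem is part of a larger one, then an experiment on the larger problem induces an experiment on the part, with the same posterior there. The remaining local arms only supply independent randomness.

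\begin{lemma}\label{lem:rare}
\emph{(Rare events)} Every experiment satisfies the following.
\begin{enumerate}
\item[(i)] Let $L\ge0$ be a function of the means with $\E L=1$, and put $M=\E[L\mid\cH]$. If an event $F$ satisfies $\ind\{F\}\le\gamma L$, then $\E[P(F\mid\cH)^2]\le4\gamma^2+7\gamma\,\E[-\log M]$.
\item[(ii)] Let the events $F_b$ depend on disjoint sets of local means, and suppose that each pull touches at most one of these sets. Then $\Var P(\bigcup_bF_b\mid\cH)\le\sum_b\E[P(F_b\mid\cH)^2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $P(F\mid\cH)\le\min(1,\gamma M)$, its square is at most $4\gamma^2+\gamma M\ind\{M>2\}$. Now use $M\ind\{M>2\}\le7(M-1-\log M)$ and $\E M=1$.

(ii) Let $p_{b,t}=P(F_b\mid\cH_t)$. The posterior probability that no $F_b$ occurs is the martingale $\prod_b(1-p_{b,t})$. A pull changes at most one factor, so its squared increment is at most $\sum_b(p_{b,t}-p_{b,t-1})^2$. Summing expectations over $t$ bounds its variance by $\sum_b\Var P(F_b\mid\cH)$.
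\end{proof}

\begin{lemma}\label{lem:single}
\emph{(Single agent)} Let $K\ge2$ and $0<g\le s$. Suppose that each of $K-1$ arms is independently \emph{good}, with mean $g$, with probability $1/(2K)$, and is otherwise \emph{bad}, with mean $-s$. Then a good arm exists with probability between $1/4$ and $1/2$. An experiment that makes $N$ pulls of bad arms in expectation satisfies
\[
\sum_b\E[P(b\text{ is good}\mid\cH)^2]\le\frac1K+\frac{7s^2N}{K\sigma^2}.
\]
\end{lemma}
\begin{proof}
The first probability is $1-(1-\frac1{2K})^{K-1}\in[\frac14,\frac12]$. Let $P$, $P^+$ and $P^-$ be the laws of $\cH$ unconditionally, given that $b$ is good, and given that $b$ is bad. Take $L=2K\,\ind\{b\text{ is good}\}$ and $\gamma=1/(2K)$ in Lemma~\ref{lem:rare}(i). By convexity and the chain rule,
\[
\E[-\log M]=\KL(P\|P^+)\le P(b\text{ is bad})\KL(P^-\|P^+)\le\frac{2s^2}{\sigma^2}\,\E[N_b\,\ind\{b\text{ is bad}\}],
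\]
where $N_b$ is the number of pulls of $b$. Sum over $b$.
\end{proof}

\begin{definition}
An independent prior is \emph{$(\alpha,\beta,\epsilon)$-hard} if the joint arms can be partitioned into \emph{branches}, no two of which share a local arm of unknown mean, as follows. Let $Y_b$ be the best global mean in branch $b$, and let $V=\max_bY_b$. Then $V\ge0$, and for all $x\ge0$ and all experiments,
\begin{gather}
P(V=0)\ge\tfrac12,\qquad P(V\ge\alpha)\ge\ell^{-2},\qquad P(V>x)\le2e^{-x/\alpha},\label{eq:H1}\\
\sum_b\E[P(Y_b>x\mid\cH)^2]\le e^{-x/\alpha}\big(\beta R/\alpha^2+\epsilon\big).\label{eq:H2}
\end{gather}
\end{definition}

The parameter $\alpha$ can always be lowered: multiplying all means by $\theta\in(0,1]$ gives a $(\theta\alpha,\beta,\epsilon)$-hard prior. To see this, simulate the new rewards by multiplying the old ones by $\theta$ and adding independent noise. By Jensen's inequality, conditioning only on the new rewards cannot increase the left side of \eqref{eq:H2}. A regret of $R$ in the new problem is a regret of $R/\theta\le R/\theta^2$ in the old one.

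A \emph{tree problem of height $h$} is given by a rooted tree in which every root-to-leaf path has $h$ nodes. The nodes are the agents and these paths are the groups. We let the root have $K$ actions, while all other agents have $k$.

\begin{lemma}\label{lem:tree}
\emph{(Hard priors on trees)} There is a constant $k_0(d)$ such that the following holds for $k\ge k_0(d)$. Let $1\le h\le d$, $k\le K\le k^{d-h+1}$ and $s>0$. Every tree problem of height $h$ with $n$ leaves has an $(\alpha,\beta,\epsilon)$-hard prior with global means in $[-hns,ns]$, where
\[
\alpha=\frac{s\sqrt n}{\ell^{5(h-1)}},\qquad
\beta=\frac{56^hs^3}{\sigma^2Kk^{h-1}},\qquad
\epsilon=\frac{\ell^{4h}}k .
\]
\end{lemma}
\begin{proof}
We use induction on $h$, taking $k_0(d)$ large throughout. For $h=1$, give action $0$ the known mean $0$, and give the others the prior of Lemma~\ref{lem:single} with $g=s$. Each action is a branch. Then $V\in\{0,s\}$ and $R\ge sN$, so that lemma gives \eqref{eq:H1} and \eqref{eq:H2}.

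Let $h\ge2$, and let $n_u$ be the number of leaves in the subtree of a child $u$ of the root. Suppose first that some $n_u\ge n\ell^{-10}$. Give the known mean $0$ to all groups that avoid $u$, and regard the root and $u$ as one agent with $Kk$ actions. This is a tree problem of height $h-1$. Its hard prior has scale $s\sqrt{n_u}\,\ell^{-5(h-2)}\ge\alpha$, and lowering the scale finishes this case.

Now suppose that all $n_u<n\ell^{-10}$. By induction, the subtree of $u$ has an $(\alpha_u,\beta',\epsilon')$-hard prior, where $\beta'=K\beta/56$ and $\epsilon'=\ell^{-4}\epsilon$. Let $V_u$ be its optimal value, independently over $u$, and set
\[
X=\sum_uV_u,\qquad A=\Big(\sum_u\alpha_u^2\Big)^{1/2}=\ell^5\alpha,\qquad\psi(\lambda)=\log\E e^{\lambda X}.
\]
Note that $\alpha_u\le A\ell^{-5}$.

\emph{Choice of a threshold.} Let $0\le\lambda\le\ell^5/(4A)$, so that $\lambda\alpha_u\le1/4$. By \eqref{eq:H1}, $1\le\E e^{\lambda V_u}\le2$. Consider the tilted law with density $L=e^{\lambda X-\psi(\lambda)}$, under which the $V_u$ remain independent. It gives probability at least $1/4$ to $V_u=0$, and at least $\ell^{-2}/2$ to $V_u\ge\alpha_u$. Hence the tilted variance of $V_u$ is at least $\alpha_u^2/(8\ell^2)$. By the tail bound in \eqref{eq:H1}, its tilted second and third moments are $O(\alpha_u^2)$ and $O(\alpha_u^3)$. Thus
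\[
A^2/(8\ell^2)\le\psi''(\lambda)\lesssim A^2,\qquad
\lambda\psi'(\lambda)-\psi(\lambda)=\int_0^\lambda y\psi''(y)\,dy\ge\frac{\lambda^2A^2}{16\ell^2}.
\]
By continuity, we can fix $\lambda$ in this range with $\lambda\psi'(\lambda)-\psi(\lambda)=\log(2K)+1$. It satisfies
\begin{equation}
\lambda^2A^2\lesssim\ell^3 .
\label{eq:lambda}
\end{equation}
Put $x_0=(\psi(\lambda)+\log(2K))/\lambda$. Then $L=2Ke^{\lambda(X-x_0)}$, and the tilted mean of $X$ is $x_0+1/\lambda$. In particular, $0\le x_0\le ns$.

We apply the Berry--Esseen theorem under the tilted law. Its error term is $\lesssim\sum_u\alpha_u^3/\psi''(\lambda)^{3/2}\lesssim\ell^{-2}$. By \eqref{eq:lambda}, the approximating Gaussian gives mass $\gtrsim\ell^{-3/2}$ to the interval $[x_0+1/\lambda,\,x_0+2/\lambda]$, and hence so does the tilted law. On this interval $L\le2Ke^2$. Under the original law, therefore,
\begin{equation}
P(X\ge x_0+1/\lambda)\gtrsim\ell^{-3/2}/K .
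\label{eq:window}
\end{equation}

\emph{The prior.} The branches are the actions of the root. In branch $0$, all local means are $0$. In each branch $b\ge1$, each subtree receives an independent copy of its prior, and we subtract $x_0/n$ from every local mean. This prior is independent and has the stated range. Moreover, $Y_b=X_b-x_0$, where the $X_b=\sum_uV_{b,u}$ are independent copies of $X$.

We show that the prior is $(1/\lambda,\beta,\epsilon)$-hard. This suffices, because $1/\lambda\ge\alpha$ by \eqref{eq:lambda}. Fix $x\ge0$, and put $\gamma=e^{-\lambda x}/(2K)$ and $L_b=2Ke^{\lambda Y_b}$. Then $\E L_b=1$ and $\ind\{Y_b>x\}\le\gamma L_b$. A union bound gives $P(V>x)\le e^{-\lambda x}/2$. Applying \eqref{eq:window} to the $K-1$ independent branches gives $P(V\ge1/\lambda)\gtrsim\ell^{-3/2}$. This proves \eqref{eq:H1}.

\emph{The cost of information.} The posterior is a product, so
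\[
M_b\triangleq\E[L_b\mid\cH]=\prod_uM_{b,u},\qquad
M_{b,u}\triangleq\frac{\E[e^{\lambda V_{b,u}}\mid\cH]}{\E e^{\lambda V_{b,u}}}\ge\frac12 .
\]
For $y\ge1/2$ we have $y-1-\log y\le(y-1)^2$, so $\E[-\log M_{b,u}]\le\Var M_{b,u}$. Let $R_{b,u}$ be the regret of the experiment induced on copy $(b,u)$. Write $e^{\lambda v}=1+\int_0^\infty\lambda e^{\lambda y}\ind\{v>y\}\,dy$. Minkowski's inequality, followed by Lemma~\ref{lem:rare}(ii) and \eqref{eq:H2} for the subtree, gives
\begin{align*}
\sqrt{\Var M_{b,u}}
&\le\int_0^\infty\lambda e^{\lambda y}\sqrt{\Var P(V_{b,u}>y\mid\cH)}\,dy\\
&\le\sqrt{\beta'R_{b,u}/\alpha_u^2+\epsilon'}\int_0^\infty\lambda e^{\lambda y-y/(2\alpha_u)}\,dy
\le4\lambda\sqrt{\beta'R_{b,u}+\epsilon'\alpha_u^2}.
\end{align*}
A pull $\va$ in branch $b$ has regret at least $Y_b-\mu(\va)$, which is the sum of its regrets in the copies $(b,u)$. Hence $\sum_{b,u}R_{b,u}\le R$, and
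\[
\sum_b\E[-\log M_b]\le16\lambda^2(\beta'R+K\epsilon'A^2).
\]
By Lemma~\ref{lem:rare}(i),
\[
\sum_b\E[P(Y_b>x\mid\cH)^2]\le e^{-\lambda x}\Big(\frac{56\beta'}K\,\lambda^2R+\frac1K+56\lambda^2A^2\epsilon'\Big).
\]
The coefficient of $\lambda^2R$ is $\beta$. By \eqref{eq:lambda}, the last two terms sum to at most $\epsilon$. This proves \eqref{eq:H2}.
\end{proof}

\begin{lemma}\label{lem:forest}
\emph{(Trees in sparse graphs)} Put $\theta=d^{-d}\kappa^{1-d}$. Every $\kappa$-sparse coordination graph contains agent-disjoint tree problems of height $d$ whose numbers of leaves $n_i$ satisfy $\sum_in_i^{3/4}\ge\theta\Psi$. It also contains such a family with $\sum_in_i\ge\theta\rho$.
\end{lemma}
\begin{proof}
Fix an order that witnesses sparsity. Independently, let each agent choose a uniform label in $\{1,\dots,d\}$, and a uniform parent among the later agents with which it shares a group, if there are any. Keep a group $i_1<\dots<i_d$ if each $i_j$ has label $j$ and, for $j<d$, parent $i_{j+1}$. Each group is kept with probability at least $\theta$, and the kept groups are the root-to-leaf paths of disjoint trees.

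Let $w_i$ be the number of groups whose last member is $i$, and let $n_i\le w_i$ be the number of these that are kept. Then $\E n_i\ge\theta w_i$. When $w_i>0$, we also have $\E n_i^{3/4}\ge w_i^{-1/4}\E n_i\ge\theta w_i^{3/4}$. The $w_i$ are the loads of an assignment, so both claims follow by summing over $i$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider any $\kappa$-sparse coordination graph, and let $T\ge4d^2\sigma^2\rho^{5/2}k^d$. There is an independent prior satisfying Assumptions~\ref{as:means} and~\ref{as:noise} under which every policy $\pi$ has
\[
\E[R(T,\pi)]\gtrsim\frac{\sigma\big(\Psi k^{d/2}+\rho\sqrt k\big)\sqrt T}{(\log2k)^{10d}} .
\]
\end{theorem}
\begin{proof}
It suffices to give a prior for each of the two terms. Assume first that $k\ge k_0(d)$.

Consider $T$ pulls of one tree problem, with the prior of Lemma~\ref{lem:tree} for $K=k$ and $s=\sigma n^{1/4}\sqrt{k^h/T}$. By \eqref{eq:H1}, $\E V\ge v\triangleq\alpha\ell^{-2}$. The branch $b_t$ of $\va_t$ is determined by $\cH$, so
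\begin{align*}
\E\mu(\va_t)\le\int_0^\infty P(Y_{b_t}>x)\,dx
&\le\int_0^\infty\Big(\sum_b\E[P(Y_b>x\mid\cH)^2]\Big)^{1/2}dx\\
&\stackrel{\eqref{eq:H2}}{\le}2\sqrt{\beta R}+2\alpha\sqrt\epsilon .
\end{align*}
For large $k$, the last term is at most $v/2$. Hence $R\ge T(v/2-2\sqrt{\beta R})$, and so
\begin{equation}
R\ge\min\Big(\frac{Tv}4,\frac{v^2}{64\beta}\Big)\gtrsim\sigma n^{3/4}\sqrt{k^hT}\,\ell^{-10h}.
\label{eq:onetree}
\end{equation}
Place these priors independently on the first family of Lemma~\ref{lem:forest}, and give all other groups the known mean $0$. The trees are disjoint, so their regrets add. This gives the first term.

For the second term, take the second family. Each of its groups has its own leaf. On the $k$ local arms in which the other members play $0$, place the prior of \eqref{eq:onetree} with $h=n=1$. Give every remaining local arm the known mean $0$, so that pulling it is equivalent to pulling leaf action $0$. All groups can be optimized at once, so their regrets add again.

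If $k<k_0(d)$, use the last construction with a simpler prior. Leaf action $1$ has mean $\pm\sigma/(2\sqrt T)$ with equal probabilities, and all other means are $0$. By Pinsker's inequality, the two laws of the history are within total variation $1/2$, so each group costs at least $\sigma\sqrt T/8$. Since $\Psi\le\rho$ and $k$ is bounded, this covers both terms.

In every case, $|\mu(\va)|\le d\sigma\rho^{5/4}\sqrt{k^d/T}\le1/2$. Adding $1/2$ to all means of one group restores Assumption~\ref{as:means}.
\end{proof}

\begin{corollary}\label{cor:main}
Consider any $\kappa$-sparse coordination graph with $d=2$ or $k\ge\sqrt\rho$, and let $T\ge k^d\max(4d^2\sigma^2\rho^{5/2},\sigma^{-2})$. Then
\[
\sup_{\text{priors}}\ \inf_\pi\ \E[R(T,\pi)]=\widetilde\Theta\Big(\sigma\big(\Psi k^{d/2}+\rho k^{(d-1)/2}\big)\sqrt T\Big).
\]
The supremum is over independent priors that satisfy Assumptions~\ref{as:means} and~\ref{as:noise}. The hidden constants and powers of $\log(\Aloc T)$ depend only on $\kappa$.
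\end{corollary}
\begin{proof}
As $\sigma\sqrt T\ge k^{d/2}$ and $\Psi\ge\rho^{3/4}$, the additive term of Theorem~\ref{thm:upper} is absorbed. For $d=2$, the two theorems then match. For $k\ge\sqrt\rho$, we have $\rho k^{(d-1)/2}\le\rho^{3/4}k^{d/2}\le\Psi k^{d/2}$.
\end{proof}

Thus $\Psi$ replaces $\rho$ as the coefficient of $\sqrt{k^dT}$. On chains, grids and other graphs of bounded degree, Theorem~\ref{thm:lower} shows that the rate of \cite{mats} is optimal up to logarithms. On sparse graphs with hubs it can be improved by a polynomial factor, though never by more than $\widetilde O(\rho^{1/4})$.

\section*{The star}

Consider the star with $\rho=k^2$ leaves. Here $\Psi=\rho^{3/4}$, and the optimal regret is $\widetilde\Theta(\sigma\rho^{3/4}k\sqrt T)$. We show that this rate cannot be reached by a better analysis of MATS, nor by any prior-free guarantee. Table~\ref{tab} summarizes the comparison.

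\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Priors & Policy & Worst-case regret divided by $\sigma k\sqrt T$\\
\midrule
Independent & Optimal, or C-MATS & $\widetilde\Theta(\rho^{3/4})$\\
Independent & MATS & $\Omega(\rho)$\\
Arbitrary & Optimal & at least $\rho^{1-o(1)}$\\
\bottomrule
\end{tabular}
\caption{Bayesian regret on the star with $\rho=k^2$ leaves.}
\label{tab}
\end{table}

\subsection*{MATS without commitment}

\begin{theorem}\label{thm:mats}
Consider a star with $\rho\ge2$ leaves, $k\ge16$ and $T\ge4\sigma^2\rho^2k^2$. There is an independent prior satisfying Assumptions~\ref{as:means} and~\ref{as:noise} under which MATS has Bayesian regret at least $\sigma(\rho-1)k\sqrt T/65$.
\end{theorem}
\begin{proof}
Let $s=\sigma k/\sqrt T$, and let $\delta>0$ be small. The means of group $1$ are independent and uniform on $[0,\delta]$. For each other group and each hub action, leaf action $0$ has mean $0$. The other leaf actions have the prior of Lemma~\ref{lem:single} with $K=k$ and $g=\delta^2$. Since $\rho s\le1/2$, a constant shift gives Assumption~\ref{as:means}.

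Let $\pi_0$ be the policy that picks the local arm of group $1$ uniformly at random, after which every other leaf maximizes its posterior sample. As $\delta\to0$, the joint laws of the means and the history under MATS and under $\pi_0$ approach each other in total variation. Indeed, the expected total variation distance between the posterior and the prior of group $1$ tends to zero. The largest of $k^2$ prior draws has a uniform position, and it leads by more than $\rho\delta^2$ with probability tending to one. Each other group adds between $0$ and $\delta^2$ to the sampled value of a hub action, so these groups cannot overturn that lead.

It therefore suffices to analyse $\pi_0$. Fix a group $e\ge2$, and let $N$ be its expected number of pulls of bad arms. Let $p_{b,t}$ be the probability, given $\cH_{t-1}$, that it has a good arm for hub action $b$. The leaf pulls a bad arm whenever, for the chosen $b$, the sample contains a good arm and the truth does not. By Lemmas~\ref{lem:rare}(ii) and~\ref{lem:single}, this has probability
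\[
\frac1k\sum_b\E[p_{b,t}(1-p_{b,t})]\ge\frac3{16}-\frac1k\sum_b\Var p_{b,t}
\ge\frac3{16}-\frac1k-\frac{7s^2N}{k^2\sigma^2}\ge\frac18-\frac{7N}T .
\]
Summing over $t$ gives $N\ge T/64$. Each bad arm that is pulled adds $s$ to the regret, since its leaf could have played $0$. The regret of $\pi_0$ is thus at least $(\rho-1)sT/64$.
\end{proof}

\subsection*{Dependent priors}

\begin{theorem}\label{thm:dependent}
Consider the star with $\rho=k^2$ leaves, where $k$ is sufficiently large and $T\ge\max(k,\sigma^2\rho^2k^2)$. There is a dependent prior satisfying Assumptions~\ref{as:means} and~\ref{as:noise} under which every policy has Bayesian regret at least $\sigma\rho k\sqrt T\,e^{-O(\sqrt{\log\rho})}$. The same bound therefore holds for the frequentist minimax regret.
\end{theorem}
\begin{proof}
Set
\[
q=\lceil\sqrt{\log\rho}\,\rceil,\quad B=\lfloor k/q\rfloor,\quad\tau=\lceil8T/k\rceil,\quad\eta=(8\rho)^{-1/q},\quad s=2\sigma\eta\sqrt{B/\tau}.
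\]
For one leaf and one hub action, form $q$ disjoint blocks of $B$ leaf actions, with a bit $Z_j$ for each block. If $Z_j=1$, a uniformly random action of block $j$ has mean $s$. All other means are $0$. Let $\nu_0$ and $\nu_1$ be the laws obtained from uniform bits conditioned on even and on odd parity. The best mean is always $s$ under $\nu_1$, whereas it is $0$ with probability $2^{1-q}$ under $\nu_0$. Assumption~\ref{as:means} holds because $\rho s\le1$.

We claim that, for an experiment with at most $\tau$ pulls, the laws of the history under $\nu_0$ and $\nu_1$ are within total variation $\eta^q$. Under unconditioned uniform bits, the blocks are independent, and this distance equals $\E\prod_j|\E[(-1)^{Z_j}\mid\cH]|$. Given the data from block $j$, let $W_j$ be the largest expected final value of $|\E[(-1)^{Z_j}\mid\cH]|$ attainable with at most $\tau$ pulls of that block in total. A pull of block $j$ changes only $W_j$, and by optimality does not increase it in conditional expectation. Hence $\prod_jW_j$ is a supermartingale, and it dominates the product above. Initially, $W_j$ is the largest total variation distance that $\tau$ pulls can achieve between $Z_j=0$ and $Z_j=1$. By convexity and the chain rule, the corresponding relative entropy is at most $\tau s^2/(2B\sigma^2)=2\eta^2$. Pinsker's inequality gives $W_j\le\eta$, which proves the claim.

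Now choose a hub action $b_*$ uniformly. Given $b_*$, draw the means independently for each leaf and each hub action, from $\nu_1$ at $b_*$ and from $\nu_0$ elsewhere. Let $F$ be the event that $b_*$ is played more than $\tau$ times. It is decided using at most $\tau$ pulls of $b_*$. If $\nu_0$ were used everywhere, $F$ would have probability at most $T/(k\tau)\le1/8$. Switching the leaves to $\nu_1$ one at a time gives $P(F)\le1/8+\rho\eta^q=1/4$. Thus $b_*$ is played at most $\tau+T/4\le T/2$ times in expectation.

By the Chernoff bound, every other hub action is worse than $b_*$ by at least $s\rho2^{-q}$, except with probability $k\exp(-\rho2^{-q}/4)\le1/4$. The regret is therefore at least
\[
s\rho2^{-q}\,T/4=\Omega\big(\sigma\rho k\sqrt T\,\eta2^{-q}/\sqrt q\big),
\]
and $\eta2^{-q}/\sqrt q=e^{-O(\sqrt{\log\rho})}$.
\end{proof}

\section*{Discussion}

Keeping a separate prior for each local arm may look like a computational convenience. Our results show that it also changes the attainable rate. Under independence, a hub action is unlikely to be slightly better in most of its groups at once, so a large advantage is detected early. A dependent prior can hide such an advantage, as in Theorem~\ref{thm:dependent}. MATS does not profit from the difference, because it keeps switching between hub actions of nearly equal value and makes every leaf learn a response to each of them.

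The results have limits. The logarithmic factors are not optimized. C-MATS needs the horizon, although restarting it on epochs of doubling length removes this need at the same leading order. For $d\ge3$ and $k<\sqrt\rho$, we determine the coefficient of $k^{d/2}$ but not all the terms of lower order in $k$. On dense graphs, Theorem~\ref{thm:upper} still holds, and we do not claim that it is tight.

\section*{Related work}

Optimistic algorithms for MAMABs were given in \cite{stranders,bargiacchi}, and MATS and its Bayesian bound are due to Verstraeten et al.\ \cite{mats}. The closest later work is that of Jin et al.\ \cite{jin}. They prove a frequentist bound for a variant of MATS, with exponential dependence on $\rho$, and a minimax lower bound of order $\sqrt{\Aloc T/\rho}$. These match up to logarithms when the number of groups is fixed. Vannella et al.\ \cite{vannella} derive instance-specific lower bounds. Neither work determines how the worst-case regret grows with the graph.

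A MAMAB is a combinatorial semi-bandit. For rewards of unit scale, the rate $\sqrt{\rho\Aloc T}$ is optimal in the worst case over all action sets \cite{audibert,kveton}, and it is the rate of \cite{mats}. Russo and Van Roy bound the regret of Thompson sampling through confidence sets \cite{rvr14} and through the entropy of the optimal arm \cite{rvr16}. Our exploration term follows the first method, as does \cite{mats}. The second gives no gain on the star, where the entropy can be of order $\rho\log k$. Lemma~\ref{lem:commit} pays only for the entropy of the committing agents, by means of Marton's inequality \cite{marton}.

Zhang and Combes \cite{zhang} show that Thompson sampling can perform very poorly on fixed semi-bandit instances. In contrast, Theorem~\ref{thm:mats} concerns the Bayesian regret under the correct prior. Its mechanism, wasteful exploration among nearly equal actions, also motivates satisficing Thompson sampling \cite{satisficing}. For independent arms without combinatorial structure, Sellke and Valiant \cite{sellke} prove that Thompson sampling makes at most twice the optimal expected number of mistakes.

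Our lower bounds borrow several classical ideas. Lemma~\ref{lem:tree} uses exponential tilting from large deviation theory, and its hierarchy of maxima resembles Derrida's generalized random energy model \cite{derrida}. The parity construction of Theorem~\ref{thm:dependent} is a form of moment matching, as used in the estimation of non-smooth functionals \cite{cai}. Its supermartingale follows the proofs of XOR lemmas for decision trees \cite{shaltiel,drucker}.

\section*{Conclusions}

We determined, up to logarithms, the optimal worst-case Bayesian regret under independent priors on every sparse pairwise coordination graph, and its leading coefficient for larger groups. In that coefficient, an agent responsible for $w$ groups counts for $w^{3/4}$ rather than $w$. Letting such an agent commit after about $T/\sqrt w$ rounds is enough to make MATS optimal. On the star, the resulting regret is polynomially below both the worst-case regret of MATS and the minimax regret.

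\begin{thebibliography}{99}

\bibitem{audibert}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1):31--45, 2014.

\bibitem{bargiacchi}
E.~Bargiacchi, T.~Verstraeten, D.~M. Roijers, A.~Now\'e, and H.~van Hasselt. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. In \emph{ICML}, 2018.

\bibitem{cai}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39(2):1012--1041, 2011.

\bibitem{chvatal}
V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem{derrida}
B.~Derrida. A generalization of the random energy model which includes correlations between energies. \emph{Journal de Physique Lettres}, 46(9):401--407, 1985.

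\bibitem{drucker}
A.~Drucker. Improved direct product theorems for randomized query complexity. \emph{Computational Complexity}, 21(2):197--244, 2012.

\bibitem{guestrin}
C.~Guestrin, D.~Koller, and R.~Parr. Multiagent planning with factored MDPs. In \emph{Advances in Neural Information Processing Systems}, 2002.

\bibitem{jin}
T.~Jin, H.-L. Hsu, W.~Chang, and P.~Xu. Finite-time frequentist regret bounds of multi-agent Thompson sampling on sparse hypergraphs. In \emph{AAAI}, 2024. arXiv:2312.15549.

\bibitem{kveton}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. In \emph{AISTATS}, 2015.

\bibitem{marton}
K.~Marton. A measure concentration inequality for contracting Markov chains. \emph{Geometric and Functional Analysis}, 6(3):556--571, 1996.

\bibitem{rvr14}
D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

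\bibitem{rvr16}
D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.

\bibitem{satisficing}
D.~Russo and B.~Van~Roy. Satisficing in time-sensitive bandit learning. \emph{Mathematics of Operations Research}, 47(4), 2022.

\bibitem{sellke}
M.~Sellke and G.~Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

\bibitem{shaltiel}
R.~Shaltiel. Towards proving strong direct product theorems. \emph{Computational Complexity}, 12:1--22, 2003.

\bibitem{stranders}
R.~Stranders, L.~Tran-Thanh, F.~M. Delle~Fave, A.~Rogers, and N.~R. Jennings. DCOPs and bandits: Exploration and exploitation in decentralised coordination. In \emph{AAMAS}, 2012.

\bibitem{vannella}
F.~Vannella, A.~Proutiere, and J.~Jeong. Statistical and computational trade-off in multi-agent multi-armed bandits. In \emph{Advances in Neural Information Processing Systems}, 2023.

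\bibitem{mats}
T.~Verstraeten, E.~Bargiacchi, P.~J.~K. Libin, J.~Helsen, D.~M. Roijers, and A.~Now\'e. Multi-agent Thompson sampling for bandit applications with sparse neighbourhood structures. arXiv:1911.10120, 2019.

\bibitem{zhang}
R.~Zhang and R.~Combes. On the suboptimality of Thompson sampling in high dimensions. In \emph{Advances in Neural Information Processing Systems}, 2021.

\end{thebibliography}
\end{document}
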